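# Deciding SPARQL Query Containment over Finite Datasets with Projection, Unary Negation and Filters on Connected Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a sound, complete and terminating procedure for SPARQL query containment over finite datasets, under set semantics. Both queries may use projection, subqueries, `union`, property paths, and arbitrarily nested `optional` and `minus`. Predicates are constants, divided into object and data properties. We impose three restrictions. Filters compare only literal values, and values are compared or joined only inside a connected group of triple patterns. The operands of `optional` and `minus` share at most one variable, which denotes a resource. Their right operands name no resource. Inside a connected group, a filter may be any Boolean combination of equality and order on numbers and strings, `strstarts`, and regular-expression tests. The result also covers subsumption, and schemas that contain such filters. Containment becomes undecidable with filters across groups, two shared variables, named resources in right operands, inequality of resources, addition, or `contains`. For path-free queries anchored at a selected variable, without a schema, any built-ins with decidable quantifier-free satisfiability can be used.

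## 1 Introduction

SPARQL is the standard language for querying RDF data. Optimisers, caches and refactoring tools rely on *query containment*: is every answer of $Q_1$ an answer of $Q_2$, on every dataset? *Subsumption* asks only that every answer of $Q_1$ extend to an answer of $Q_2$ [2, 3].

Spasić and Vujošević Janičić [1] study the soundness and completeness of SpeCS, a solver that reduces these problems to first-order validity. Their treatment leaves three gaps between the theory and the queries that users write.

1. For containment, $Q_2$ may not use projection, because projection with `optional` makes the problem undecidable [4].
2. The completeness argument builds a countable dataset by the Löwenheim–Skolem theorem, whereas stored datasets are finite.
3. Their language provides for comparisons, arithmetic, `regex` and `contains`, but the proofs treat only equality, `datatype` and `isliteral`.

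They also propose containment under $\mathcal{SHI}$ axioms as further work. Figure 1 shows how these issues interact.

```
Q1:  select ?x { ?x :year ?n }

Q2:  select ?x { ?x :cites* ?y .
                 { { ?y :year ?m } minus
                   { ?y :year ?u . ?y :cites ?z . ?z :year ?v
                     filter (?v < ?u) } } }
```

*Figure 1. Suppose that each resource has at most one year. On finite datasets $Q_1$ is contained in $Q_2$: take for `?y` a reachable resource with a minimal year. An infinite chain of decreasing years refutes the containment, so a method that admits infinite datasets cannot prove it.*

Earlier decidability results cover these features separately. Well-designed patterns are treated in [3, 4], and $\mathcal{SHI}$ axioms in [5]. Projection can be combined with nested negation when negation is unary or guarded [6, 7]. Comparisons with constants can then be added, but unguarded inequalities between variables cause undecidability [7]. With transitive closure, satisfiability of these logics over arbitrary models is decidable [8]. Work on finite models with transitivity or paths [9, 10, 11] does not treat filters. Description logics with concrete domains compare values along paths from one element, over arbitrary models [12, 13, 14]. For queries with value comparisons, answering under ontologies is undecidable in general, and decidability has been recovered by bounding the depth of matches [15].

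In this paper we show that unguarded comparisons of *literal values* can be admitted, provided that the resources carrying the values are connected by triple patterns. These triple patterns may contain cycles, properties may have many values, and a filter may compare any number of them. We call queries that satisfy the three restrictions of the abstract *local* (Definition 2.4).

**Theorem 1.1.** *Containment, subsumption, equivalence and satisfiability of local queries over finite datasets are decidable when filters use the standard built-ins of Definition 2.1. This holds under any schema in the sense of Definition 3.1.*

To our knowledge, this is the first decidability result for containment that combines projection on both sides, nested negation, and unguarded comparisons between variables. Theorem 6.1 shows that each of six extensions is undecidable. Our fragment is incomparable with that of [1], since we omit variable predicates and named graphs. We prove no elementary complexity bound.

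The proof uses the fact that a resource can be duplicated while its values stay the same. We unravel a finite counterexample into one of bounded degree, give each node a bounded directory of the values near it, and fold the result into a finite dataset. Every filter can then be evaluated at one node. The remaining question is whether a certain infinite structure has a finite part containing all the witnesses it needs. If it has none, a definable linear order certifies this.

Several ingredients have earlier sources. Unravelling is standard for unary negation [6], and copying values along bounded paths of a tree appears in [13]. Ramsey theory and extreme amenability are used to obtain definable solutions in [17, 18]. Countably categorical templates for complements of homomorphism-closed queries are constructed in [20]. We also need extreme amenability, so we build our own templates, using the Feferman–Vaught method [19].

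**Overview of the paper.** Section 2 defines the queries and the problems. Section 3 models them logically and states the procedure. Section 4 proves soundness and completeness. Section 5 deals with strings, numbers, $\mathcal{SHI}$ axioms and arbitrary built-ins. Section 6 gives the undecidable extensions, and Section 7 concludes.

## 2 SPARQL and the Finite Containment Problem

**Definition 2.1 (Value structure).** A *value structure* $\mathfrak V$ is a nonempty set $V$ with a family of *built-in predicates* that includes equality. The *standard* value structure is the disjoint union of three sorts: strings over a finite ordered alphabet, finite decimal numbers, and a countably infinite set of *tags*. Its predicates are:

- equality, the three sort tests, and the test for being an integer;
- $<$ on numbers and lexicographic $<$ on strings;
- the prefix relation `strstarts`, and membership in any given regular language.

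Arguments may be constants. A predicate is false on arguments of the wrong sort.

Literals are identified with their values. Tags stand for IRIs used as values, such as the class names that follow `rdf:type`.

**Definition 2.2 (Dataset).** Fix an infinite set of *resources* and disjoint infinite sets of *object properties* and *data properties*. A *dataset* is a finite set of triples $(a,p,b)$ and $(a,d,v)$, where $a,b$ are resources, $p$ is an object property, $d$ is a data property and $v\in V$. Its *nodes* are the resources occurring in it.

### 2.1 Syntax

There are *resource variables* and *value variables*. A *resource term* is a resource or a resource variable.

**Definition 2.3 (Block).** A *block* is a nonempty finite set of triple patterns $(s,p,o)$ and $(s,d,u)$, together with a filter. Here $s,o$ are resource terms and $u$ is a value variable. The filter is any Boolean combination of built-in predicates on the value variables of the block. The resource terms of the block must form a connected undirected graph under the patterns $(s,p,o)$.

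*Patterns*, also called *queries*, are generated by

$$P::= B\mid s\,\pi\,o\mid P\ \mathit{op}\ P\mid P\ \mathtt{filter}\ b\mid \mathtt{select}\ W\,\{P\}.$$

Here $B$ is a block, and $\pi$ is a regular expression over object properties and their inverses. The operator $\mathit{op}$ is the join `.`, `union`, `optional`, `minus` or `diff`. The condition $b$ is a Boolean combination of tests `bound`$(x)$, and $W$ is a possibly empty finite set of variables.

For a block or a path pattern, $\mathrm{var}(P)$ is its set of variables. For join, `union` and `optional` it is the union over both operands. For `minus`, `diff` and `filter` it is that of the left operand. Finally, `select` intersects it with $W$. Two patterns *share* the variables in the intersection of these sets.

**Definition 2.4 (Local query).** A query generated by this grammar is *local* if:

1. the operands of each join, `optional`, `minus` and `diff` share no value variable;
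2. the operands of each `optional`, `minus` and `diff` share at most one resource variable;
3. no right operand of `optional`, `minus` or `diff` names a resource.

Constants of $V$, including tags, may occur in any block's filter.

### 2.2 Semantics

We use the set semantics of [1, 2]. An answer is a partial mapping on variables. The answers of a block map all its variables so that the triple patterns belong to the dataset and the filter holds. Path expressions have their usual meaning, and the empty path joins each node to itself.

Two mappings are *compatible* if they agree on their common domain. A join returns the unions of compatible answers, and `union` returns the answers of either operand. The pattern $P_1$ `diff` $P_2$ keeps the answers of $P_1$ that are compatible with no answer of $P_2$. The operator `minus` does the same but ignores pairs with disjoint domains. The operator `optional` is the union of the join and `diff`. The test `bound`$(x)$ asks whether $x$ is in the domain, and `select` restricts mappings to $W$.

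### 2.3 Containment and related problems

**Definition 2.5 (Containment and subsumption).** Let $\Gamma$ be a schema. We write $Q_1\sqsubseteq_\Gamma Q_2$ if, on every dataset satisfying $\Gamma$, each answer of $Q_1$ is an answer of $Q_2$. For *subsumption*, each answer of $Q_1$ must extend to an answer of $Q_2$.

Equivalence is containment in both directions. A query is satisfiable exactly when it is not contained in a block with a false filter.

## 3 Modeling the Containment Problem

### 3.1 Signature and formulas

A *structure* has a nonempty set of nodes and facts of the forms $R(a)$, $p(a,b)$ and $d(a,v)$, over a finite signature. Facts $p(a,b)$ are *edges*, and facts $d(a,v)$ are *data facts*. A structure is finite if it has finitely many nodes and facts. Homomorphisms preserve facts and leave values unchanged.

**Definition 3.1 (Logic $\mathcal L$).** Fix a tuple $\bar w$ of value variables, called *parameters*. A *block formula* is

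$$\beta(\bar x)=s(\bar x)\wedge\exists\bar u\,\big(t(\bar x,\bar u)\wedge F(\bar u,\bar w)\big).$$

Here $\bar x$ is nonempty, and $s$ is a conjunction of edge atoms that connects all of $\bar x$. The formula $t$ is a conjunction of data atoms containing all of $\bar u$, and $F$ is a filter. The formulas of $\mathcal L$ are

$$\varphi::=\beta\mid R(x)\mid x=y\mid\bot\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\exists x\,\varphi\mid[\varphi]^*(x,y)\mid\neg\varphi .$$

Quantifiers range over nodes. The formula $[\varphi]^*$ is the reflexive transitive closure of a formula $\varphi(x',y')$ with no other free node variables. Negation applies only to formulas with at most one free node variable. A *schema* is a sentence without parameters or unary predicates.

A model of a sentence includes values for its parameters. A formula is *positive* if it has no negation outside its filters. Homomorphisms preserve positive formulas.

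Schemas can express $\mathcal{ALCI}$ concept inclusions, with classes as tags. They can also bound the number of values of a data property, or require all values along one fixed property sequence to be below all values along another.

The following lemma removes nested negation.

**Lemma 3.2.** *From a sentence $\Phi$ one can compute positive formulas $\theta(x)$ and $\eta$ such that the models of $\Phi$ are exactly the reducts of the models of $\forall x\,\theta(x)\wedge\neg\eta$.*

*Proof.* Introduce a unary predicate $N_\psi$ for each subformula $\neg\psi$. Let $\varphi^+$ be obtained from $\varphi$ by replacing each maximal $\neg\psi(x)$ by $N_\psi(x)$, or by $\exists x\,N_\psi(x)$ if $\psi$ has no free node variable. Put

$$\theta(x)=\Phi^+\wedge\bigwedge_\psi\big(N_\psi(x)\vee\psi^+(x)\big),\qquad \eta=\bigvee_\psi\exists x\,\big(N_\psi(x)\wedge\psi^+(x)\big).$$

The conditions say that $\Phi^+$ holds and that each $N_\psi$ is the complement of $\psi^+$. By induction on $\psi$, the latter means that each $N_\psi$ is the complement of $\psi$. ∎

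### 3.2 Transforming queries into formulas

We define $\sigma_X(P)$ so that a mapping with domain $X$ satisfies it exactly when it is an answer of $P$. It is $\bot$ unless $X\subseteq\mathrm{var}(P)$. For a block or path pattern it is the evident formula when $X=\mathrm{var}(P)$, and $\bot$ otherwise. Further,

$$\begin{aligned}
\sigma_X(P_1\,.\,P_2)&=\textstyle\bigvee_{X_1\cup X_2=X}\sigma_{X_1}(P_1)\wedge\sigma_{X_2}(P_2),\\
\sigma_X(P_1\ \mathtt{union}\ P_2)&=\sigma_X(P_1)\vee\sigma_X(P_2),\\
\sigma_X(P_1\ \mathtt{diff}\ P_2)&=\sigma_X(P_1)\wedge\textstyle\bigwedge_{Y\subseteq \mathrm{var}(P_2)}\neg\exists(Y\setminus X)\,\sigma_Y(P_2),\\
\sigma_X(\mathtt{select}\ W\{P\})&=\textstyle\bigvee_{Y\subseteq\mathrm{var}(P),\ Y\cap W=X}\exists(Y\setminus X)\,\sigma_Y(P).
\end{aligned}$$

For `minus`, use only the sets $Y$ that meet $X$. The operator `optional` is expanded by its definition. A `bound` condition is evaluated from $X$.

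Let $C$ be a set of resources named in $Q_1$ or $Q_2$. Treat its members as variables, and replace by $\bot$ every block or path pattern that names a resource outside $C$. Let $\bar z$ list $C$ and the resource variables of $X$. With fresh predicates $R_z$, put $m(\bar z)=\bigwedge_z R_z(z)$ and

$$\Phi_{X,C}=\Gamma\wedge\exists\bar z\,\big(\sigma_X(Q_1)\wedge m(\bar z)\big)\wedge\neg\exists\bar z\,\big(\sigma_X(Q_2)\wedge m(\bar z)\big)\wedge\bigwedge_{c\ne c'\in C}\neg\exists x\,\big(R_c(x)\wedge R_{c'}(x)\big).$$

The value variables of $X$ are the parameters. For subsumption, replace $\sigma_X(Q_2)$ by $\bigvee_{X\subseteq Y\subseteq\mathrm{var}(Q_2)}\exists(Y\setminus X)\,\sigma_Y(Q_2)$.

**Lemma 3.3.** *For local queries, each $\Phi_{X,C}$ is effectively equivalent to a sentence of $\mathcal L$. Containment, respectively subsumption, fails if and only if some $\Phi_{X,C}$ with $X\subseteq\mathrm{var}(Q_1)$ has a finite model.*

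*Proof.* By locality, each negation created by $\sigma$ has at most one free resource variable, no free value variable and no named resource. In each conjunction created above the level of blocks, a value variable is free in at most one conjunct. Hence every value quantifier can be moved inward until it reaches a block or becomes vacuous. An atom $d(x,w)$ with a parameter is rewritten as $\exists u\,(d(x,u)\wedge u=w)$. This gives a sentence of $\mathcal L$.

Suppose that an answer $\mu$ on some dataset is a counterexample. Take $X=\mathrm{dom}(\mu)$, let $C$ consist of the named resources that are nodes, and interpret each $R_z$ by the corresponding singleton. This is a finite model.

Conversely, take a finite model and witnesses for $\bar z$. The witnesses for $C$ are distinct. Rename them as the members of $C$, and rename all other nodes as fresh resources. Add a triple with an unused property at every node, so that all of them are nodes of the resulting dataset. The witnesses and parameters give a counterexample. ∎

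From now on fix one sentence $\Phi$, with $\theta$ and $\eta$ as in Lemma 3.2.

### 3.3 Modeling filters

Let $\deg(\varphi)$ be the number of atoms of $\varphi$ multiplied by $2^k$, where $k$ is the nesting depth of closures. Let $r\ge1$ bound the number of node variables in each block formula of $\theta$ and $\eta$. Put

$$\Delta=2\deg(\theta),\qquad K=(\Delta+1)^{2r}.$$

Let $\Sigma$ consist of equality and the finitely many built-in predicates used in $\Phi$.

**Definition 3.4 (Directory).** A *record* is a list of at most $\Delta$ pairs $(d,v)$. A *directory* consists of a colour $c\in\{1,\dots,K\}$ and, for every colour $e$, a counter $k_e\in\{0,\dots,r\}$ and a record $\rho_e$. We require $k_c=0$ and call $\rho_c$ its *own record*. Two directories are *compatible* if, for every $e$,

$$|k_e-k'_e|\le1,\qquad\text{and}\qquad \min(k_e,k'_e)<r\ \Longrightarrow\ \rho_e=\rho'_e .$$

Given values of the parameters, the *kind* of a directory lists its colour, its counters and the properties in its records. It also lists the truth values of all $\Sigma$-atoms on the directory's values and the parameters.

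There are finitely many kinds. Add a unary predicate $K_\kappa$ for each kind $\kappa$. Let $\mathrm{Dir}_{\bar w}$ be the following structure without data facts. Its nodes are all directories. The predicate $K_\kappa$ holds of those of kind $\kappa$, and every other unary predicate holds everywhere. Every object property is interpreted as compatibility.

Consider a block formula $\beta(x_1,\dots,x_n)$ and kinds $\kappa_1,\dots,\kappa_n$ with colours $c_1,\dots,c_n$. Call $\bar\kappa$ *good* if $\exists\bar u\,(t\wedge F)$ holds when the data facts of each $x_j$ are read from the record $\rho_{c_j}$ of a directory of kind $\kappa_1$. This is computed from $\kappa_1$, by trying all choices of record entries for the data atoms. Define

$$\beta^\circ(\bar x)=s(\bar x)\wedge\bigvee_{\bar\kappa\text{ good}}\ \bigwedge_j K_{\kappa_j}(x_j).$$

Let $\eta^\circ$ be $\eta$ with each $\beta$ replaced by $\beta^\circ$. Let $\theta^\circ(x)$ be obtained from $\theta$ in the same way, with the extra conjunct $\bigvee_\kappa K_\kappa(x)$. Both formulas are positive and mention no values.

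### 3.4 Templates

A topological group is *extremely amenable* if each of its continuous actions on a nonempty compact Hausdorff space has a fixed point. Permutation groups carry the topology of pointwise convergence. "Definable" means first-order definable without parameters.

**Definition 3.5 (Tame structure).** A countable first-order structure $\mathbb A$, in a finite signature with distinct constants $0,1$, is *tame* if:

1. it is given with an algorithm deciding its first-order theory;
2. it has an extremely amenable group $G$ of automorphisms with finitely many orbits on each $A^k$, all of them definable.

Thus every $G$-invariant relation is definable, and there are finitely many definable relations of each arity.

We need one published result. A finite Boolean algebra is *naturally ordered* if its atoms are linearly ordered, and $x>y$ holds exactly when the greatest atom on which $x,y$ differ lies in $x$.

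**Fact 3.6 (Kechris, Pestov and Todorčević [16, Section 6]).** *Naturally ordered finite Boolean algebras form a Fraïssé class. Its limit $\mathbb B$ is the countable atomless Boolean algebra with a linear order, and $\mathrm{Aut}(\mathbb B)$ is extremely amenable.*

The structure $\mathbb B$ is tame. Indeed, the orbit of a tuple is determined by the ordered algebra it generates. These algebras can be listed, which gives effective quantifier elimination.

Let $\Omega$ be the Stone space of $\mathbb B$. The *Boolean power* $\mathbb A^{\mathbb B}$ has two sorts: $\mathbb B$ itself, and the locally constant maps $\Omega\to A$. For a formula $\varphi$ write

$$\|\varphi(\bar f)\|=\{\omega:\mathbb A\models\varphi(\bar f(\omega))\}\in\mathbb B .$$

The Boolean power has these operations for the basic relations of $\mathbb A$, including equality and the graphs of its functions and constants.

**Lemma 3.7.** *Disjoint unions of two tame structures and Boolean powers of tame structures are effectively tame. Every operation $\|\varphi\|$ is effectively definable in the Boolean power.*

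*Proof.* For a disjoint union, use the product of the two groups. In a compact space, the fixed points of the first factor form a nonempty compact set, in which the second factor has a fixed point. Formulas split effectively into formulas about the two parts.

For the power, connectives correspond to Boolean operations, and $\|\exists x\,\varphi(x,\bar f)\|$ is the largest of the sets $\|\varphi(f,\bar f)\|$ under inclusion. This proves definability.

By induction, every formula is effectively equivalent to a formula of $\mathbb B$ about its Boolean variables and finitely many sets $\|\varphi_j\|$. To eliminate $\exists f$, make the $\varphi_j$ exclusive and exhaustive. As $f$ varies, $(\|\varphi_j(f,\bar f)\|)_j$ ranges over exactly the partitions $(b_j)_j$ of $\Omega$ with $b_j\subseteq\|\exists x\,\varphi_j(x,\bar f)\|$. For a sentence, the remaining sets are $0$ or $1$, as decided in $\mathbb A$. So the theory is decidable.

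Let $N$ be the group of locally constant maps $\Omega\to G$, acting pointwise. Let $H=N\cdot\mathrm{Aut}(\mathbb B)$, where the second factor permutes coordinates. The $H$-orbit of a tuple $(\bar f,\bar b)$ corresponds exactly to the $\mathrm{Aut}(\mathbb B)$-orbit of $\bar b$ together with the sets $\|\bar f\in O\|$, for $O$ ranging over the $G$-orbits. So there are finitely many orbits in each arity, all definable.

Finally, $N$ is a directed union of continuous images of the groups $G^n$, one for each clopen partition. By compactness, its fixed points in a nonempty compact $H$-space form a nonempty compact set. Since $N$ is normal, $\mathrm{Aut}(\mathbb B)$ acts continuously on this set, and it has a fixed point there. ∎

**Definition 3.8 (Template).** A *template* is a family $(T_i)_{i\in I}$ of structures without data facts, possibly with constants, that is uniformly definable in a tame structure $\mathbb A$. Indices and elements are tuples over $A$. Its *class* consists of the finite structures that have a homomorphism to some $T_i$.

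The following lemma handles the negative part of the normal form.

**Lemma 3.9.** *Let $\zeta$ be a positive sentence without values, possibly with node constants. The finite structures that falsify $\zeta$ form the class of a computable template.*

*Proof.* We first show that template classes are effectively closed under three operations. Lemma 3.7 lets us combine the underlying tame structures.

(a) *Union and intersection.* For union, put the two families side by side. For intersection, take all products $T_i\times T'_j$.

(b) *Choosing unary predicates $S,S'$ that cover all nodes.* Restrict $T_i$ to $S\cup S'$ and forget these predicates. Keep only the indices for which the constants remain. A homomorphism to the restriction pulls back a suitable cover. Conversely, a homomorphism from a covered structure lands in the restriction.

(c) *Requiring membership for every interpretation of a constant $e$.* Work in $\mathbb A^{\mathbb B}$. The new indices are the locally constant maps $i:\Omega\to I$. The elements of $T'_i$ are the locally constant $f$ such that

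- $f(\omega)\in T_{i(\omega)}$ for all $\omega$, and
- $f(\omega)=e^{T_{i(\omega)}}$ for at least one $\omega$.

Relations and the other constants are defined pointwise. Keep only the indices for which those constants belong to $T'_i$.

Suppose that $g:M\to T'_i$ is a homomorphism and $a\in M$. Evaluating at a coordinate where $g(a)$ equals $e$ gives a homomorphism from $(M,a)$ into the old family. Conversely, suppose that every $(M,a)$ has such a homomorphism $g_a$. Split $\Omega$ into nonempty clopen sets $\Omega_a$, for $a\in M$, and use $g_a$ on $\Omega_a$. This gives a homomorphism into some $T'_i$.

Now use induction on the closure depth of $\zeta$, and then on its size. A structure falsifies an atom exactly when it maps to a structure with at most three elements that falsifies it: collapse all nodes not named in the atom. Such finite families are definable using $0,1$. The case $\bot$ is trivial. Conjunction and disjunction use (a), and an existential quantifier uses (c).

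Finally, $[\varphi]^*(s,t)$ is false exactly when some cover $S,S'$ falsifies

$$S'(s)\vee S(t)\vee\exists x\,y\,\big(S(x)\wedge S'(y)\wedge\varphi(x,y)\big).$$

For one direction, take the set reachable from $s$ and its complement. For the other, $S$ contains $s$, is closed under $\varphi$, and omits $t$. The displayed sentence has smaller closure depth, so (b) finishes the proof. ∎

**Definition 3.10 (Admissible value structure).** A value structure is *admissible* if, for each finite set $\Sigma$ of its predicates, one can compute a structure $\mathbb V$ definable in a tame structure with the following property. It has a relation for each member of $\Sigma$ and another for its negation. A finite conjunction of $\Sigma$-atoms and negated $\Sigma$-atoms is satisfiable in $\mathfrak V$ exactly when the corresponding conjunction is satisfiable in $\mathbb V$.

The two relations need not be complementary in $\mathbb V$. Section 5.1 proves that the standard value structure is admissible.

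**Lemma 3.11.** *If $\mathfrak V$ is admissible, one can compute a template $(T_i)_{i\in I}$ whose class consists of the finite structures without data facts that falsify $\eta^\circ$ and map homomorphically to some $\mathrm{Dir}_{\bar w}$.*

*Proof.* A homomorphism to some $\mathrm{Dir}_{\bar w}$ amounts to a suitable choice of a kind for each node, together with a solution of a finite conjunction. This conjunction contains the atoms and negated atoms listed by the kinds, and the equalities required by compatibility. Its unknowns are the record entries and $\bar w$.

Interpret the same conditions in $\mathbb V$, with $\bar w$ as the index and pairs (kind, tuple of entries) as the elements. By admissibility, this template accepts the same finite structures. Intersect it with the template of Lemma 3.9 for $\eta^\circ$. ∎

### 3.5 Modeling the containment relation

Fix this template and its tame structure $\mathbb A$. Write $T_i[S]$ for the substructure induced by $S$. Call $S\subseteq T_i$ *closed* if it is finite and nonempty and $T_i[S]\models\forall x\,\theta^\circ(x)$. Put $E=\{(i,a):i\in I,\ a\in T_i\}$.

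**Definition 3.12 (Sentences $\Theta_n$ and $\Psi_\prec$).** The sentence $\Theta_n$ says that some $T_i$ has a closed set with at most $n$ elements. For a formula $\prec$ of $\mathbb A$, the sentence $\Psi_\prec$ says that $\prec$ linearly orders $E$ and that, for all $(i,a)\in E$,

$$T_i\big[\{b:(i,b)\succeq(i,a)\}\big]\not\models\theta^\circ(a).$$

These sentences use transitive closure, but their truth in $\mathbb A$ is decidable. Working from the inside out, replace each closure by reachability in at most $k$ steps. Increase $k$ until two consecutive formulas are equivalent in $\mathbb A$, in all their free variables. This happens because there are finitely many definable relations of each arity.

**Procedure 3.13 (Finite containment and subsumption).** For each sentence $\Phi_{X,C}$, compute its template. Test the sentences $\Theta_n$ and $\Psi_\prec$ alternately, enumerating all $n$ and all formulas $\prec$, until one is true. Answer *yes* if the search ends with some $\Psi_\prec$ for every pair $X,C$. Otherwise answer *no*.

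## 4 Correctness of the Proposed Modeling

Throughout this section $\mathfrak V$ is admissible. Lemmas 4.1 and 4.2 do not use this assumption.

### 4.1 Models and directories

The first lemma bounds the degree of a model, at the cost of making it infinite.

**Lemma 4.1.** *If $M$ is a finite model of $\forall x\,\theta\wedge\neg\eta$, there are a countable model $U$ with the same parameters and a homomorphism $h:U\to M$, such that each node of $U$ occurs in at most $\Delta$ facts.*

*Proof.* Suppose that $\varphi$ is positive and $M\models\varphi(\bar a)$. We claim that there is a finite *witness* $W\models\varphi(\bar a)$, with a homomorphism to $M$ fixing $\bar a$, in which every node occurs in at most $\deg(\varphi)$ facts.

For an atom or a block formula, take the facts of one match. For a disjunction or an existential quantifier, take a witness for a true instance. For a conjunction, take the union of two witnesses, renamed apart outside $\bar a$. For $[\psi]^*$, choose a $\psi$-path $a_0,\dots,a_n$ in $M$ without repetitions. Take the union of witnesses for its steps, renamed apart outside their endpoints. A node belongs to at most two of these, so the bound doubles. This proves the claim.

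Start $U$ with one node, mapped to any node of $M$. For each node $b$ not yet treated, attach at $b$ a fresh copy of a witness for $\theta(h(b))$, and extend $h$ accordingly. Repeat this for countably many rounds. Each node belongs to at most two copies, and each satisfies $\theta$. Since $h$ is a homomorphism and $M\not\models\eta$, also $U\not\models\eta$. ∎

The next lemma shows that directories evaluate filters correctly. It requires no degree bound.

**Lemma 4.2.** *Let $g$ assign a directory to each node of a structure $N$. Suppose that:*

1. *the endpoints of every edge receive compatible directories;*
2. *the data facts of $a$ are those in the own record of $g(a)$;*
3. *$K_\kappa(a)$ holds exactly when $g(a)$ has kind $\kappa$.*

*Then each block formula $\beta$ of $\theta$ or $\eta$ is equivalent to $\beta^\circ$ in $N$.*

*Proof.* Let $b_0,\dots,b_j$ be an undirected path with $j\le r$, and let $e$ be the colour of $b_0$. The counter $k_e$ at $b_l$ is at most $l$. Compatibility therefore makes $\rho_e$ constant along the path. So the directory of $b_j$ holds, under colour $e$, exactly the data facts of $b_0$.

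If $s(\bar a)$ holds, every $a_j$ is within distance $r$ of $a_1$, because $s$ is connected. The records used to define goodness are then the actual records of $\bar a$. Hence $\beta(\bar a)$ holds exactly when the kinds of $\bar a$ are good. ∎

We can now connect finite models with the template.

**Lemma 4.3.** *$\Phi$ has a finite model if and only if some $T_i$ has a closed set.*

*Proof.* ($\Rightarrow$) Take $M$, $U$ and $h$ as in Lemma 4.1. A ball of radius $2r$ in $U$ has at most $K$ nodes. Colour $U$ greedily with $K$ colours, so that distinct nodes of equal colour are at distance greater than $2r$. List the data facts of each node as a record.

Define a directory $g(a)$ with the colour of $a$. Its counter $k_e$ is the distance from $a$ to the nearest node of colour $e$, capped at $r$. Its record $\rho_e$ is that of the unique node of colour $e$ within distance $r$, and is empty if there is none.

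Adjacent nodes receive compatible directories. Their counters differ by at most one. If one of them is at distance less than $r$ from a node of colour $e$, both store that node's record.

Let $N$ be the image of $U$ under $a\mapsto(h(a),g(a))$, with the images of the facts of $U$ as its facts. All values of $U$ occur in $M$, so only finitely many directories occur, and $N$ is finite. We have homomorphisms

$$U\twoheadrightarrow N\to M .$$

The first is onto, so $N\models\forall x\,\theta$. The second gives $N\not\models\eta$.

Interpret the predicates $K_\kappa$ on $N$ using the second coordinate. Nodes of $U$ with the same image have the same own record, so Lemma 4.2 applies. Thus $N\models\forall x\,\theta^\circ\wedge\neg\eta^\circ$. Without its data facts, $N$ maps to $\mathrm{Dir}_{\bar w}$. By Lemma 3.11 it maps to some $T_i$, and its image is closed because $\theta^\circ$ is positive.

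($\Leftarrow$) Let $S$ be closed and $N=T_i[S]$. By Lemma 3.11, $N\not\models\eta^\circ$ and there is a homomorphism $g:N\to\mathrm{Dir}_{\bar w}$. Every node satisfies some $K_\kappa$, and every directory has exactly one kind. This gives condition 3 of Lemma 4.2, and condition 1 holds because $g$ is a homomorphism. Give each node the data facts in its own record. By Lemma 4.2, the result satisfies $\forall x\,\theta\wedge\neg\eta$, and hence $\Phi$. ∎

### 4.2 Soundness

The following theorem shows that an order rules out finite counterexamples.

**Theorem 4.4 (Soundness).** *If some $\Psi_\prec$ is true in $\mathbb A$, then $\Phi$ has no finite model.*

*Proof.* Otherwise Lemma 4.3 gives a closed set $S\subseteq T_i$. Its least element $a$ satisfies $\theta^\circ$ in $T_i[S]$. By positivity it also does so in the substructure of all $b\succeq a$. This contradicts $\Psi_\prec$. ∎

### 4.3 Completeness

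Conversely, a definable order is available whenever there is no finite counterexample.

**Theorem 4.5 (Completeness).** *If $\Phi$ has no finite model, then some $\Psi_\prec$ is true in $\mathbb A$.*

*Proof.* By Lemma 4.3 there is no closed set. The linear orders on $E$ form a compact subspace of $\{0,1\}^{E\times E}$. For every $i$, finite $S\subseteq T_i$ and $a\in S$ with $T_i[S]\models\theta^\circ(a)$, impose the closed condition

$$(i,a)\text{ is not the least element of }\{i\}\times S. \tag{1}$$

Any finitely many of these conditions can be met together. To see this, fix $i$ and let $F$ be the union of the sets $S$ involved. If $F$ is nonempty, it is not closed, so some $a\in F$ fails $\theta^\circ$ in $T_i[F]$. Put $a$ first, remove it, and continue.

In the resulting order, each element fails $\theta^\circ$ in the part of $F$ consisting of itself and the later elements. By positivity it fails in every smaller substructure containing it. So the chosen conditions hold. Do this for each index involved, and extend to a linear order of $E$.

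By compactness, the orders satisfying all conditions (1) form a nonempty compact set $Z$. The template is definable, so the group $G$ of Definition 3.5 preserves $Z$ and acts continuously on it. Extreme amenability gives a $G$-invariant order in $Z$. This order is defined by some formula $\prec$.

If $\Psi_\prec$ failed, some $a$ would satisfy $\theta^\circ$ among the elements $b\succeq a$ of some $T_i$. A true positive formula has a finite witness, so this would violate (1). ∎

**Corollary 4.6.** *Over every admissible value structure, finite satisfiability of $\mathcal L$ is decidable. Procedure 3.13 terminates and decides containment and subsumption of local queries under any schema.*

*Proof.* If $\Phi$ has a finite model, some $\Theta_n$ is true and no $\Psi_\prec$ is. Otherwise some $\Psi_\prec$ is true and no $\Theta_n$ is. Apply Lemma 3.3. ∎

## 5 Dealing with Built-ins and Axioms

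### 5.1 Strings and numbers

Strings do not form a tame structure. The following lemma shows that their finite systems of constraints can still be represented in $\mathbb B$.

**Lemma 5.1.** *Strings with equality, lexicographic order, the prefix relation and all regular languages form an admissible value structure.*

*Proof.* Given finitely many languages, take a complete deterministic automaton whose state after reading a string determines membership in each of them. Add an end marker $\#$, smaller than all letters. The *run* of $u$ is the sequence of *transitions* (state, letter) met while reading $u\#$.

A transition is *internal* if its letter is not $\#$ and it stays in one strongly connected component. Otherwise it is an *exit*. A run has the form

$$w_1e_1\cdots w_me_m, \tag{2}$$

where the $e_j$ are exits and $w_j$ consists of internal transitions of the component that $e_j$ leaves. Call $e_1\cdots e_m$ its *route*. There are finitely many routes, and the route determines membership in the given languages.

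The runs of distinct strings $u,v$ first differ at transitions $(q,a)$ and $(q,b)$, with the same state and $a\ne b$. Write $D_{a,b}(u,v)$ in this case. Then $u<v$ exactly when $a<b$, and $u$ is a proper prefix of $v$ exactly when $a=\#$. So each atom and each negated atom is a disjunction of route tests, equalities and relations $D_{a,b}$. It suffices to define a structure $\mathbb V$ with these relations in $\mathbb B$, such that every finite part of either structure maps homomorphically to the other.

*Sketches.* A *sketch* is a sequence (2) with a given route, in which each $w_j$ is an arbitrary word of internal transitions of its component. Consecutive transitions need not fit together. Complete it to a run by inserting, before each transition, a fixed internal path from the current state to that transition's state. Completion preserves the route. If two sketches first differ at $(q,a)$ and $(q,b)$, so do their completions.

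*The structure $\mathbb V$.* An element $x$ consists of a route and, for each $j\le m$, a partition $(x_{j,t})_t$ of $1$ in $\mathbb B$. The index $t$ ranges over $e_j$ and the internal transitions of the $j$th component. Parts may be zero, except that $x_{j,e_j}\neq0$. Routes are coded by tuples of zeros and ones.

Let $D_{a,b}(x,y)$ hold if, for some $j$ and $q$:

- the first $j-1$ exits and partitions of $x$ and $y$ coincide;
- the element $x_{j,(q,a)}\wedge y_{j,(q,b)}$ is nonzero, and is greater than $x_{j,t}\wedge y_{j,t'}$ for every other pair $(t,t')$ in which $t\ne t'$ or $t$ is an exit.

This structure is definable in $\mathbb B$.

*From $\mathbb V$ to strings.* Given finitely many elements, take a finite subalgebra containing all their parts. It is naturally ordered. For each partition, read the atoms of the subalgebra in decreasing order. Write $t$ for an atom contained in $x_{j,t}$, and stop after the first exit. Concatenating over $j$ gives a sketch for $x$.

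Among disjoint nonzero elements, the greatest is the one containing the greatest atom. Hence the second condition says that the $j$th segments of the two sketches first differ at $(q,a)$ and $(q,b)$. Completing the sketches gives a homomorphism to strings.

*From strings to $\mathbb V$.* Given finitely many strings, choose a finite subalgebra with at least as many atoms as the length of any of their runs. Write each segment $w_je_j$ along its atoms in decreasing order, padding with $e_j$. This defines the partitions, and it preserves routes and all relations $D_{a,b}$. ∎

*Proof of Theorem 1.1.* Encode the standard values as strings over a larger alphabet, with an initial letter for the sort. Code tags by arbitrary strings. Write a number as $n+f$, with $n\in\mathbb Z$ and $0\le f<1$. Using letters $a<b<c$, code $n\ge0$ by $c^nb$ and $n<0$ by $a^{-n}b$. Append the decimal digits of $f$, without trailing zeros.

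The coding is injective, has a regular image, and turns numerical order into lexicographic order. Every standard predicate, also with constant arguments, becomes a Boolean combination of the predicates of Lemma 5.1. Restrict the domain of $\mathbb V$ by the relation for the image. Interpret each standard predicate and its negation by the corresponding disjunctive normal forms. This shows that the standard value structure is admissible, and Corollary 4.6 applies. ∎

### 5.2 $\mathcal{SHI}$ axioms

Concept inclusions are already schema sentences. Role inclusions and transitivity can be removed by the usual substitution. Call an object property *simple* if it has no transitive subproperty, counting itself and inverses.

**Corollary 5.2.** *Theorem 1.1 also holds under $\mathcal{SHI}$ terminological axioms, provided that non-simple properties occur only in path patterns and in blocks or block formulas consisting of a single edge.*

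*Proof.* Closing a dataset under the role axioms adds no nodes, and leaves a dataset that satisfies them unchanged. The closure interprets each property $p$ by a computable path expression $\pi_p$ over the original dataset. If $p$ is simple, $\pi_p$ is a union of properties and inverses. Substitute $\pi_p$ for $p$ in the queries and the schema. Each block becomes a union of blocks or a path pattern, so Theorem 1.1 applies. ∎

### 5.3 Arbitrary built-ins

Admissibility is unnecessary when a query cannot look far from its answer.

**Definition 5.3 (Anchored query).** A pattern is *anchored at $x$* if it is a block containing the resource variable $x$, followed by any number of operations `optional` $P_j$ or `minus` $P_j$. Each $P_j$ must be anchored at a resource variable of that block. A local query is *anchored* if it has the form `select` $W\{P_1$ `union` $\cdots$ `union` $P_n\}$, with each branch anchored at a member of $W$.

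**Theorem 5.4.** *Without a schema, containment and subsumption of anchored queries are decidable over every value structure with decidable quantifier-free satisfiability.*

*Proof.* Let $\ell$ be the total number of triple patterns. If there is a counterexample, Lemmas 3.3 and 4.1 give a possibly infinite one of degree at most $\Delta$, with an offending answer $\mu$. The domain of $\mu$ contains the anchor $x$ of a branch of $Q_1$.

By induction, the answers of an anchored pattern that send its anchor to $a$ depend only on the ball of radius $\ell$ around $a$. An answer of any branch that sends $x$ to $\mu(x)$ has its anchor within distance $\ell$ of $\mu(x)$. So the ball of radius $2\ell$ around $\mu(x)$ is already a counterexample.

This ball has a computably bounded number of facts. Enumerate the finitely many possible shapes of such a dataset, leaving its values as unknowns. For each shape, being a counterexample is a quantifier-free condition on the unknowns. ∎

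For these queries, finitely many quantifier-free SMT calls therefore suffice, even with linear arithmetic and with projection in $Q_2$.

## 6 Undecidable Extensions

The following theorem marks the limits of Theorem 1.1.

**Theorem 6.1.** *Finite containment is undecidable, even without schemas and property paths, if local queries over the standard built-ins are extended in any one of these ways:*

- *(a) a filter may compare value variables of two different blocks;*
- *(b) the operands of* `minus` *may share two resource variables;*
- *(c) right operands may name a resource;*
- *(d) a filter may test two resource variables of its block for inequality;*
- *(e) the predicate $v=u+1$ is added;*
- *(f) the substring predicate* `contains` *is added, with variable arguments.*

*In (a)–(d), equality is the only built-in needed on values.*

*Proof.* We prove that satisfiability is undecidable. The requirement that $P$ have no answer is imposed by appending `diff` $(\mathtt{select}\ \emptyset\,\{P\})$. Applied to $B$ `minus` $B'$, for blocks sharing a variable, it says that every match of $B$ is compatible with a match of $B'$.

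*Cases (a)–(d).* It is undecidable whether a finite set of tiles can tile some torus [21]. Use object properties $h,v$ and data properties $\mathit{id},\mathit{tile}$. Call a node with an id a *cell*, and require the following.

1. Both data properties have at most one value at each node. Each node with an id has a tile from the given set, and tiles match along $h$ and $v$.
2. There is a cell. Every cell $x$ has cells $y,z,w$ with $h(x,y)$, $v(x,z)$, $v(y,w)$ and $h(z,w)$.
3. Cells with equal ids have equal tiles. All their $h$-successors that have an id have the same id, and likewise for $v$.

A torus tiling gives such a dataset. Conversely, in such a dataset $h$ and $v$ induce commuting total functions on the finite set of ids of cells. Choose $m\ge1$ with $h^m=h^{2m}$ and $v^m=v^{2m}$. Any point in the image of $h^mv^m$ is fixed by $h^m$ and $v^m$, and so yields a tiling of the $m\times m$ torus.

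Only condition 3 is not local. It compares values in two blocks, which proves (a).

For (b) and (c), also require a cell to be an $e$-successor of a hub $g$, for a new property $e$. The pattern for condition 3 is now connected through $g$. In (c), $g$ is a named resource. In (b), $g$ is a variable: some hub has a cell, and the remaining requirements hold for every hub. The `minus` for condition 2 then shares $g$ and $x$. In both cases, apply the argument to the cells of one hub.

For (d), replace condition 3 by functionality of $h$ and $v$, and use the cells themselves in place of their ids.

*Case (e).* Encode a deterministic two-counter machine, whose halting problem is undecidable [22]. A configuration is a node with single-valued properties for the state, the counters and the time. Require an initial configuration. Require each non-halting configuration to have an edge to its successor configuration, with the time increased by one. Each requirement on a step uses one `minus` with one shared variable. Since time increases, a finite dataset exists exactly when the machine halts.

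*Case (f).* Write $u\parallel v$ if neither string contains the other. Put

$$A_n=(abc)^n\ (n\ge1),\qquad B_n=(bca)^nb,\qquad C_n=(cab)^nca.$$

Each family is a regular language. All these strings are factors of $abcabc\cdots$, so containment is determined by their first letters and lengths:

- $B_m$ contains $A_n$ iff $m\ge n+1$, and $A_n$ contains $B_m$ iff $n\ge m+1$;
- $C_k$ contains $B_m$ iff $k\ge m+1$, and $B_m$ contains $C_k$ iff $m\ge k+1$;
- $A_l$ contains $C_k$ iff $l\ge k+2$, and $C_k$ contains $A_l$ iff $k\ge l$.

Hence $A_n\parallel B_m$, $B_m\parallel C_k$ and $C_k\parallel A_l$ hold together exactly when $m=k=n$ and $l=n+1$. Represent the number $n$ by $A_{n+1}$, and store the intermediate strings in an auxiliary data property. The reduction of (e) now applies. ∎

## 7 Conclusions and Further Work

We proved that containment and subsumption of local SPARQL queries are decidable over finite datasets, with projection on both sides, property paths, schemas, and interpreted filters on numbers and strings. Within a connected block, inequality of values preserves decidability, while inequality of resources destroys it. Likewise, `strstarts` can be combined with regular expressions, while `contains` cannot. Anchored queries without a schema admit any built-ins with decidable quantifier-free satisfiability.

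Several questions remain. Procedure 3.13 takes a Boolean power for each quantifier and is not practical, and the exact complexity of the problem is open. We have not settled joins on value variables between different blocks, the predicate `strends` with two variable arguments, or the addition of variable predicates and named graphs. For a solver such as SpeCS, Theorem 5.4 is the most direct candidate for implementation.
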